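# Optimal Feasibility in Every Round for Online Learning under Adversarial Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a changing environment should respect its constraints in each round, and not only on average. We study this requirement for adversarial convex costs and smooth constraints that are observed through their values and gradients at the played point. Our algorithm, Inertial Constraint Projection (IC-Pro), has $\mathcal O(\sqrt T)$ regret. Its violation in round $t$ is $\mathcal O(1/k^2+\Delta_{t,k})$ for all $k\le\sqrt t$ simultaneously, where $\Delta_{t,k}$ is the total change of the constraints in the last $k$ rounds. The constraints may vary arbitrarily, their variation is unknown, and no Slater condition is needed. Lower bounds show that this guarantee is optimal in high dimension for every pattern of variation. For time-averaged constraints the optimal rate is $t^{-2/3}$. The previous rate was $t^{-1/2}$, which we show to be optimal when only violated constraints are reported.

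## 1 Introduction

Online convex optimization with changing constraints is mostly judged by the violation accumulated over time. Such a bound says little about any particular decision. This matters when the constraints express capacities or safety limits that apply in every round.

Kolev, Martius and Muehlebach (2023) gave a guarantee for individual decisions that uses only local information. Their algorithm, CVV-Pro, has $\mathcal O(\sqrt T)$ regret and violation $\mathcal O(1/\sqrt t)$ in round $t$, provided that the constraints change by $\mathcal O(1/t)$ per round and obey a geometric condition. This raises a basic question: given how the constraints have changed, how close to feasible can a no-regret learner be in the current round? We answer it up to constant factors.

The learner chooses decisions from a known compact convex set $\mathcal X\subset\mathbb R^n$ of diameter $D$, for example the ball $\mathcal B_R$ with $D=2R$. The feasible set and the violation in round $t$ are
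$$\mathcal C_t:=\{x\in\mathcal X\mid g_t(x)\ge0\},\qquad h_t(x):=\max\{0,-g_{t,1}(x),\dots,-g_{t,m}(x)\}.$$

**Assumption 1.1.** **1)** Each cost $f_t$ is convex with $\|\nabla f_t\|\le L_{\mathcal F}$ on $\mathcal X$. **2)** Each $g_{t,i}$ is concave and $\beta_{\mathcal G}$-smooth with $\|\nabla g_{t,i}\|\le L_{\mathcal G}$ on $\mathcal X$. **3)** Each $\mathcal C_t$ is non-empty.

**Assumption 1.2 (Interaction protocol).** In round $t$: **1)** the learner plays $x_t\in\mathcal X$; **2)** the environment picks any $f_t,g_t$ that satisfy Assumption 1.1; **3)** the learner sees the values and gradients of $f_t$ and $g_t$ at $x_t$.

We write $B:=\max\{L_{\mathcal G}D,\beta_{\mathcal G}D^2\}$ and measure the drift of the constraints by
$$\delta_t:=\max_{x\in\mathcal X}\|g_{t+1}(x)-g_t(x)\|_\infty,\qquad \Delta_{t,k}:=\sum_{s=t-k}^{t-1}\delta_s,\qquad \delta_0:=0 .$$
Our main result is that $\mathcal O(\sqrt T)$ regret is compatible with
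$$h_t(x_t)=\mathcal O\Big(\min_{1\le k\le\sqrt t}\Big\{\frac{B}{k^2}+\Delta_{t,k}\Big\}\Big)\qquad\text{in every round }t. \tag{1}$$
The term in braces is the guarantee of an accelerated method that ignores the costs and spends the last $k$ rounds on feasibility alone. A single sequence of decisions matches it for every $t$ and the best $k$ in hindsight, while also minimizing regret.

Our model departs from that of Kolev et al. (2023) in two further respects.

i) Their oracle reports only violated constraints. We prove that their rate is optimal for this oracle. For drift $\mathcal O(1/t)$, our bound needs only the constraints with slack $\mathcal O(t^{-1/3})$.

ii) They compare with the best point of $\mathcal C_T$, under a condition that depends on the learner's decisions. We compare with any point of $\bigcap_{t\le T}\mathcal C_t$, or with any sequence $u_t\in\mathcal C_t$. A constraint sequence meets their condition for all possible decisions exactly when the feasible sets are nested (Appendix A). In that case the two benchmarks agree.

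### 1.1 Related Work

Cumulative violation has been studied since Mahdavi et al. (2012) and Neely and Yu (2017). For adversarial constraints, Sinha and Vaze (2024) obtain $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ cumulative violation. Balasundaram et al. (2026) and Sarkar and Chakrabartty (2026) derive further cumulative bounds by geometric arguments. Liu et al. (2026) treat drifting constraints under a uniform Slater condition. These guarantees concern sums over rounds.

Apart from Kolev et al. (2023), the closest per-round guarantees rely on regularity of the feasible set. Hutchinson and Alizadeh (2025) treat a fixed constraint whose gradient is bounded away from zero near the boundary. Hamoud et al. (2025) treat drifting constraints with a known drift bound, a Slater condition, and an oracle that minimizes the Lagrangian.

The expression $1/k^2+k\delta$ is familiar from accelerated methods with inexact oracles (Devolder et al., 2014). In time-varying optimization, Madden et al. (2021) analyze acceleration under strong convexity. Without strong convexity, Kamijima et al. (2026) show that the proximal gradient method has tracking error of order $\sqrt\delta$, and study acceleration as a way past it. We therefore do not claim the exponent $2/3$ as new for tracking alone. Our contribution is to attain (1) with unknown drift and optimal regret against a second, adversarial objective.

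We borrow several tools. The three-sequence form of Nesterov's method is due to Auslender and Teboulle (2006). Its use with linearized constraints and levels follows Nesterov (2018), Lan (2015) and Deng et al. (2024). Muehlebach and Jordan (2023) combine momentum with velocity constraints offline. Our gradient backlog resembles error feedback (Stich and Karimireddy, 2020), and our step size rule adapts the exponential weighting of Sinha and Vaze (2024). The lower bounds use Nesterov's chain function with the dead zone of Woodworth and Srebro (2016).

### 1.2 Main Contributions

We give a deterministic algorithm that makes one oracle call per round and needs neither the horizon nor the drift. We establish the following.

1. IC-Pro has $\mathcal O(\sqrt T)$ regret and satisfies (1) for arbitrary constraint sequences. The constants do not depend on $n$ or $m$.

2. The violation is $\mathcal O(t^{-2/3})$ for time-averaged constraints, and it tends to zero whenever $\delta_t\to0$. After an abrupt change, feasibility is restored at the accelerated rate.

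3. The same run has cumulative violation $\mathcal O(\sqrt T\log T)$ whenever the feasible sets share a point, however fast they move.

4. The bound (1) is optimal for every drift sequence, even among randomized learners that know this sequence. If only violated constraints are reported, $1/k^2$ must be replaced by $1/k$.

### 1.3 Outline

Section 2 presents the algorithm and its structural guarantee. Section 3 contains the main theorem and its consequences, and Section 4 the lower bounds. The appendices complete all proofs.

## 2 Online Learning with Inertia

### 2.1 Accelerated Gradient Descent

An accelerated method keeps a leading point $z_t$ and a trailing average $y_t$. It queries $x_t=y_t+(z_t-y_t)/\tau_t$, and we call $\tau_t$ the *inertia*. Large inertia is needed to cross regions where the constraints are almost flat.

Inertia conflicts with online learning in two ways. First, $x_t$ lags behind $z_t$, which costs regret. Second, adversarial cost gradients can feed energy into a weakly damped motion, which costs feasibility.

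### 2.2 Overview

We let the Lagrange multipliers control the inertia. It grows only when the linearized constraints push hard on $z_t$. Such a push moves $z_t$ closer to every feasible point, and the resulting negative regret pays for the lag. While the inertia grows, cost gradients are stored in a backlog, so they add no energy. They are released when the inertia falls. Finally, a cap lowers the inertia at once if the constraints jump.

By rescaling $x$, $f_t$ and $g_t$, we assume in this section and in Appendices B and C that $D=L_{\mathcal F}=B=1$. Define the local model
$$\ell_{t,i}(x):=-g_{t,i}(x_t)-\nabla g_{t,i}(x_t)^\top(x-x_t),\qquad \phi_t(x):=\max\{0,\ell_{t,1}(x),\dots,\ell_{t,m}(x)\}.$$
Assumption 1.1 gives, for all $x\in\mathcal X$,
$$0\le\phi_t(x)\le h_t(x)\le1, \tag{2}$$
$$h_t(x)\le\phi_t(x)+\tfrac12\|x-x_t\|^2. \tag{3}$$

### 2.3 Inertial Constraint Projection (IC-Pro)

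**Algorithm 1 (IC-Pro).**

**Input:** non-increasing step sizes $0<\eta_t\le\bar\eta_t:=1/(128\sqrt{2t})$, which may be chosen online.

**Initialization:** $y_1=z_1\in\mathcal X$, $\tau_1=1$, $b_1=0$.

**For** $t=1,2,\dots$:

1. **Play** $x_t=y_t+(z_t-y_t)/\tau_t$ and observe $\nabla f_t(x_t)$ and the functions $\ell_{t,i}$.

2. **Measure the energy:**
$$K_t=\frac{\|z_t-y_t\|^2}{2(\tau_t-1/2)^2},\qquad W_t=\max\Big\{\frac1{2t},\ \phi_t(y_t)+K_t\Big\}.$$

3. **Solve the constraint problem:**
$$(p_t,F_t)=\arg\min\Big\{\tfrac12\|p-z_t\|^2+\tau_tF\ \Big|\ p\in\mathcal X,\ F\ge \tfrac{W_t}{4},\ \ell_{t,i}(p)\le F\ \ \forall i\Big\}.$$
Let $\tau_t\mu_t$ be the sum of the Lagrange multipliers of the constraints $\ell_{t,i}(p)\le F$. Call the round *loaded* if $\mu_t>1/2$ and *free* otherwise.

4. **Update the inertia:** set $\tilde\tau=\tau_t+\frac14$ in a loaded round and $\tilde\tau=\max\{1,\tau_t-\frac14\}$ in a free round. Set $\tau_{t+1}=\min\{\tilde\tau,4/\sqrt{W_t}\}$. Call the round *capped* if $\tau_{t+1}<\tilde\tau$.

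5. **Update the backlog:** let $b_{t+1}$ be the projection of $b_t+\nabla f_t(x_t)$ onto the ball of radius $4(\tau_{t+1}-1)$ around the origin. Release $r_t=b_t+\nabla f_t(x_t)-b_{t+1}$.

6. **Move:** set $y_{t+1}=y_t+(p_t-y_t)/\tau_t$. Let $z_{t+1}$ be the projection of $p_t-\eta_tr_t$ onto $\{x\in\mathcal X\mid\phi_t(x)\le F_t\}$.

Each round solves two quadratic programs over $\mathcal X$ with linear constraints. Without constraints, $\tau_t\equiv1$ and the method is online gradient descent (Zinkevich, 2003).

### 2.4 Structural Result

The analysis uses two non-negative quantities that the learner can compute:
$$\sigma_t:=\tfrac14\tau_t\mu_tW_t,\qquad \pi_t:=\sigma_t+\tfrac12\|p_t-z_t\|^2+\tau_t\big(F_t-\tfrac14W_t\big).$$

**Theorem 2.1 (Structural).** Suppose Assumptions 1.1 and 1.2 hold with $D=L_{\mathcal F}=B=1$. Let $u_t\in\mathcal C_t$ be any sequence and let $P_T:=\sum_{t<T}\|u_{t+1}-u_t\|$. Then Algorithm 1 satisfies, for all $T,t\ge1$:

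**(regret)**
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)\le\frac{1/2+P_T}{\eta_T}+(19+16P_T)\sqrt{2T}-\frac1{25}\sum_{t=1}^T\frac{\pi_t}{\eta_t};$$

**(feasibility)**
$$\max\{W_t,h_t(x_t)\}\le(3000/k)^2+224\,\Delta_{t,k}\quad\text{for all integers }1\le k\le\sqrt t .$$

### 2.5 Proof Sketch of Theorem 2.1

Both bounds rest on one inequality for Step 3.

**Claim 2.2.** We have $\mu_t\in[0,1]$, and for all $x\in\mathcal X$,
$$\tau_tF_t+\tfrac12\|p_t-z_t\|^2+\tfrac12\|p_t-x\|^2\le\tau_t\Big[\mu_t\phi_t(x)+(1-\mu_t)\frac{W_t}4\Big]+\tfrac12\|z_t-x\|^2. \tag{4}$$
Equivalently,
$$\tfrac12\|p_t-x\|^2\le\tfrac12\|z_t-x\|^2-\pi_t+\tau_t\mu_t\phi_t(x). \tag{5}$$

*Proof.* The inequality constraints of Step 3 hold strictly for large $F$, so multipliers exist. Let $\nu_0\ge0$ belong to $F\ge W_t/4$ and $\nu_i\ge0$ to $\ell_{t,i}(p)\le F$. Stationarity in $F$ gives $\sum_{i\ge0}\nu_i=\tau_t$. Hence $\mu_t\in[0,1]$ and $\nu_0=\tau_t(1-\mu_t)$.

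The point $p_t$ minimizes the $1$-strongly convex function
$$\tfrac12\|x-z_t\|^2+\sum_{i\ge1}\nu_i\ell_{t,i}(x)+\nu_0W_t/4$$
over $\mathcal X$, with minimum value $\frac12\|p_t-z_t\|^2+\tau_tF_t$. Strong convexity and $\ell_{t,i}\le\phi_t$ give (4). ∎

Evaluating (4) at the trailing point shows that Step 3 does not create energy.

**Lemma 2.3 (Main).** Let $v_t:=y_{t+1}-y_t$ and
$$U_t:=\Big(1-\frac1{\tau_t}\Big)\phi_t(y_t)+\frac{F_t}{\tau_t}+\tfrac12\|y_{t+1}-x_t\|^2 .$$
Then $\phi_t(y_{t+1})+\frac12\|y_{t+1}-x_t\|^2\le U_t$ and
$$U_t+\tfrac12\|v_t\|^2\le\Big(1-\frac{1-\mu_t}{4\tau_t}\Big)W_t. \tag{6}$$

*Proof.* The first inequality follows from convexity of $\phi_t$ and $\phi_t(p_t)\le F_t$. For the second, note that $y_{t+1}-x_t=(p_t-z_t)/\tau_t$ and $v_t=(p_t-y_t)/\tau_t$. Put $\alpha=(1-\mu_t)/\tau_t\le1/\tau_t$. Taking $x=y_t$ in (4) and dividing by $\tau_t^2$ yields
$$U_t+\tfrac12\|v_t\|^2\le(1-\alpha)\phi_t(y_t)+\Big(1-\frac1{2\tau_t}\Big)^2K_t+\frac{\alpha W_t}4\le\Big(1-\frac\alpha2\Big)W_t+\frac{\alpha W_t}4 .\qquad∎$$

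**Regret.** By (5), each round reduces half the squared distance from the leading point to every feasible point by $\pi_t$. Appendix B.3 shows that the lag and the backlog together cost less than this gain, up to $\mathcal O(\sqrt T)$.

**Feasibility.** Free rounds dissipate energy by (6). Loaded rounds raise the inertia and use up distance to the feasible set, so there cannot be many of them. Appendix B.2 deduces that an energy $M$ well above the recent drift is halved within $\mathcal O(1/\sqrt M)$ rounds, from any state that the algorithm can reach.

## 3 Online Learning under Arbitrarily Varying Constraints

### 3.1 Main Contribution

We run Algorithm 1 on the rescaled problem with the step sizes
$$\frac1{\eta_t}=128\sqrt{2t}+\frac1{25}\sum_{s<t}\frac{\pi_s}{\eta_s}. \tag{7}$$
The following statements are in the original units.

**Theorem 3.1 (Arbitrary Constraints).** Suppose Assumptions 1.1 and 1.2 hold. Then Algorithm 1 with step sizes (7) satisfies, for all $t\ge1$:

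**(feasibility)**
$$h_t(x_t)\le\varepsilon_t:=\min_{1\le k\le\sqrt t}\big\{(3000/k)^2B+224\,\Delta_{t,k}\big\}.$$

Moreover, for every $T$ such that $\bigcap_{t\le T}\mathcal C_t$ is non-empty, and every $u$ in this set:

**(regret)** $\quad\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le118\,L_{\mathcal F}D\sqrt T$;

**(cumulative violation)** $\quad\sum_{t=1}^Th_t(x_t)=\mathcal O\big(B\sqrt T\log(2T)\big)$.

If the feasible sets have no common point, one can take $\eta_t=\bar\eta_t$ instead. Theorem 2.1 then gives the same feasibility bound, and regret at most $L_{\mathcal F}(118D+204P_T)\sqrt T$ against every sequence $u_t\in\mathcal C_t$.

### 3.2 Slow, Persistent and Abrupt Changes

**Corollary 3.2.** In the setting of Theorem 3.1:

i) If $\delta_s=\mathcal O(B/s)$, then $h_t(x_t)=\mathcal O(Bt^{-2/3})$. This includes time averages $g_t=\frac1t\sum_{s\le t}\tilde g_s$ with $|\tilde g_{s,i}|\le B$.

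ii) If $\delta_s\le\delta\le B$ for all $s$, then $h_t(x_t)=\mathcal O\big(B/t+(B\delta^2)^{1/3}\big)$.

iii) If $g_{t-j}=\dots=g_t$ with $j\ge1$, then $h_t(x_t)=\mathcal O(B/t+B/j^2)$, whatever happened earlier.

*Proof.* Take $k$ to be the integer part of $t^{1/3}$, of $\min\{\sqrt t,(B/\delta)^{1/3}\}$ and of $\min\{\sqrt t,j\}$, respectively. For time averages, $g_{s+1}-g_s=(\tilde g_{s+1}-g_s)/(s+1)$, so $\delta_s\le2B/(s+1)$. ∎

### 3.3 Sparse Constraint Information

Constraints that are far from being violated need not be reported.

**Corollary 3.3.** Theorem 3.1 remains true if round $t$ reports only the constraints with $g_{t,i}(x_t)\le\rho_t$, provided that $\rho_t\ge2\sqrt{B\varepsilon_t}$. In case i) of Corollary 3.2, a margin $\rho_t$ of order $Bt^{-1/3}$ suffices.

## 4 Lower Bounds

**Theorem 4.1 (Lower Bounds).** Let $\mathcal X=\mathcal B_R$, $L_{\mathcal G}D=\beta_{\mathcal G}D^2=B$ and $c=1/2560$. Fix integers $1\le k<t$ and drift budgets $\delta_1,\delta_2,\ldots\ge0$. Let $n$ exceed a suitable polynomial in $t$.

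For every randomized learner and each statement below, there is an instance, fixed in advance, on which the statement holds with probability at least $1/2$. The instance satisfies Assumption 1.1, respects the budgets, and has nested feasible sets.

**(drift)** $h_t(x_t)\ge c\min\{B/k^2,\Delta_{t,k}\}$.

**(regret)** Either $\max_{t-k<s\le t}h_s(x_s)\ge cB/k^2$, or the regret at time $t$ is at least $L_{\mathcal F}Rk/4$.

**(oracle)** If only constraints with $g_{s,i}(x_s)\le B/(512k)$ are reported, then $\max_{t-k<s\le t}h_s(x_s)\ge c\min\{B/k,\Delta_{t,k}\}$.

The first and third statements also hold for time-averaged constraints, with $Bk/t$ in place of $\Delta_{t,k}$.

**Optimality of (1).** Suppose some $k\le\sqrt t$ has $\Delta_{t,k}\ge B/k^2$, and take the smallest one. The drift bound forces violation $cB/k^2$. If $k=1$, this matches the trivial bound $h_t\le B$. If $k>1$, the minimum in (1) is at most $2B/(k-1)^2\le8B/k^2$.

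If there is no such $k$, the minimum in (1) is at most $8B/t$. The regret bound, with $k$ a large multiple of $\sqrt t$, shows that a learner with $\mathcal O(\sqrt t)$ regret incurs violation $\Omega(B/t)$ in one of the last $\mathcal O(\sqrt t)$ rounds.

**Contrasting IC-Pro and CVV-Pro.** For time-averaged constraints, the drift bound with $k=\lfloor t^{1/3}\rfloor$ gives $\Omega(Bt^{-2/3})$, matching Corollary 3.2. The oracle bound with $k=\lfloor\sqrt t\rfloor$ gives $\Omega(Bt^{-1/2})$. Its proof only needs bounded decisions, so up to constants it also covers learners that play in $\mathcal B_{4R}$, as CVV-Pro does. The rate of Kolev et al. (2023) is therefore optimal for their oracle. The same bound shows that a fixed margin $o(Bt^{-1/3})$ is too small for the rate $t^{-2/3}$.

## 5 Broader Impact

This work is theoretical. It may inform resource allocation and control problems whose limits apply in every round. Our guarantees permit small violations and the constants are not optimized, so they should not be read as safety certificates.

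## 6 Conclusion

We have determined the optimal dimension-free violation of a no-regret learner in each round, as a function of how the constraints have changed. One algorithm attains it for all patterns of change at once. Two questions remain open: the optimal rate in fixed dimension, and whether (1) is attainable with the benchmark $\mathcal C_T$ when the polyhedral condition holds only along the decisions actually played.

---

# Supplementary Material

## A Polyhedral Intersection and Nested Sets

The polyhedral condition of Kolev et al. (2023) requires $\nabla g_{s,i}(x_s)^\top(u-x_s)\ge0$ whenever $s<t$, $u\in\mathcal C_t$ and $g_{s,i}(x_s)\le0$.

**Claim A.1.** A fixed constraint sequence meets this condition for all decision sequences if and only if $\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$.

*Proof.* For nested sets, concavity gives $\nabla g_{s,i}(x_s)^\top(u-x_s)\ge g_{s,i}(u)-g_{s,i}(x_s)\ge0$.

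Conversely, let $u\in\mathcal C_t$ have $g_{s,i}(u)<0$ for some $s<t$, and let $u'\in\mathcal C_s$. Choose $x_s$ on the open segment from $u$ to $u'$ with $g_{s,i}(x_s)<0$. Concavity gives $\nabla g_{s,i}(x_s)^\top(u'-x_s)>0$. Since $u-x_s$ is a negative multiple of $u'-x_s$, the condition fails. ∎

## B Proof of Theorem 2.1

### B.1 Structural Properties

Define
$$d_t:=\|z_t-y_t\|,\qquad\lambda_t:=\|p_t-y_{t+1}\|=(\tau_t-1)\|v_t\|,\qquad w_t:=1+\tau_t-\tau_{t+1}.$$
If $\tau_t\ge1$ and $y_t,z_t\in\mathcal X$, then $K_t\le2$, so $W_t\le3$ and the cap exceeds $1$. By induction all iterates lie in $\mathcal X$, and
$$2^{14}\bar\eta_t^2=\frac1{2t}\le W_t\le3,\qquad1\le\tau_{t+1}\le4\sqrt{2t},\qquad\tfrac34\le w_t\le\tau_t. \tag{S1}$$
The point $p_t$ belongs to the set onto which Step 6 projects. Hence Steps 5 and 6 give
$$\|b_t\|\le4(\tau_t-1),\qquad\|r_t\|\le1+4(\tau_t-\tau_{t+1})=4w_t-3,\qquad\|z_{t+1}-p_t\|\le\eta_t\|r_t\|. \tag{S2}$$
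As $\mathcal X$ has diameter $1$, it follows that
$$\|z_{t+1}-x\|^2\le\|p_t-x\|^2+2\eta_t\|r_t\|\qquad\text{for all }x\in\mathcal X. \tag{S3}$$

**Lemma B.1 (One Round).** Let $W_0:=1$ and $J_t:=\frac1{12}(W_t-W_{t-1})_++\frac16\eta_t\|r_t\|W_t$. Then:

i) $W_{t+1}\le\max\big\{\frac1{2(t+1)},\ W_t-\frac{W_t}{16\tau_t}\mathbf 1\{t\text{ free}\}+\delta_t+J_t\big\}$;

ii) $h_{t+1}(x_{t+1})\le\delta_t+4W_t+2W_{t+1}$;

iii) $y_{t+1}$ and $x_{t+1}$ are within distance $2\sqrt{W_t}$ of $x_t$.

*Proof.* **Part i).** By (2), (3) and Lemma 2.3,
$$\phi_{t+1}(y_{t+1})\le h_t(y_{t+1})+\delta_t\le U_t+\delta_t .$$
In a free round the right side of (6) is at most $W_t-W_t/(8\tau_t)$. It remains to compare $K_{t+1}$ with $\frac12\|v_t\|^2$.

**Case 1.** The round is loaded and not capped. Then $r_t=0$ by (S2), so $d_{t+1}=\lambda_t$ and $K_{t+1}\le\frac12\|v_t\|^2$.

**Case 2.** The round is free and not capped. Then $\tau_{t+1}\ge\tau_t-\frac14$ and $\|r_t\|\le2$, so
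$$\sqrt{2K_{t+1}}\le\frac{(\tau_t-1)\|v_t\|+\frac14\cdot8\eta_t}{\tau_t-\frac34}.$$
The right side is a convex combination of $\|v_t\|$ and $8\eta_t$. Jensen's inequality and (S1) give
$$K_{t+1}\le\tfrac12\|v_t\|^2+\frac{32\eta_t^2}{4\tau_t-3}\le\tfrac12\|v_t\|^2+\frac{W_t}{16\tau_t}.$$

**Case 3.** The round is capped. Let $\psi(W):=W/(4-\sqrt W/2)^2$. Then $(\tau_{t+1}-\frac12)^{-2}=\psi(W_t)$, and $\tau_t\le4/\sqrt{W_{t-1}}$ gives $(\tau_t-\frac12)^{-2}\ge\psi(W_{t-1})$. We have $\psi(0)=0$, and $0<\psi'(W)=4/(4-\sqrt W/2)^3\le\frac16$ on $[0,3]$. By (S3) and $\lambda_t\le1$,
$$K_{t+1}\le\tfrac12\psi(W_t)\lambda_t^2+\psi(W_t)\eta_t\|r_t\|\le\frac{\lambda_t^2}{2(\tau_t-\frac12)^2}+J_t\le\tfrac12\|v_t\|^2+J_t .$$

In each case, (6) gives the claim.

**Part ii).** We first show that $F_t/\tau_{t+1}\le2W_t$. If $\tau_{t+1}\ge\tau_t/2$, this follows from $F_t/\tau_t\le U_t\le W_t$. Otherwise the round is capped. Then (4) with $x\in\mathcal C_t$ gives $F_t\le W_t/4+1/(2\tau_t)$, and so $F_t/\tau_{t+1}\le W_t/4+\tau_{t+1}^{-2}\le W_t$.

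Now (3), convexity of $\phi_t$, and $\phi_t(z_{t+1})\le F_t$ yield
$$h_t(x_{t+1})\le\phi_t(y_{t+1})+\|y_{t+1}-x_t\|^2+\frac{F_t}{\tau_{t+1}}+\|x_{t+1}-y_{t+1}\|^2\le2U_t+2W_t+2K_{t+1}.$$
The claim follows from $h_{t+1}\le h_t+\delta_t$.

**Part iii).** We have $\|y_{t+1}-x_t\|^2\le2U_t$ and $\|x_{t+1}-y_{t+1}\|^2\le2K_{t+1}$. In Cases 1 and 2, $U_t+K_{t+1}\le W_t$, so the two distances sum to at most $2\sqrt{W_t}$. In Case 3 they are at most $\sqrt{2W_t}$ and $1/\tau_{t+1}=\sqrt{W_t}/4$. ∎

### B.2 Convergence Rate of Constraint Violations

The feasibility bound is trivial for $t=1$. Fix $t\ge2$ and an integer $1\le k\le\sqrt t$. Set
$$a:=t-k,\qquad\Delta:=\Delta_{t,k},\qquad M^\star:=\max\{32\Delta,(1100/k)^2\}.$$
Since $a\ge t/2$, we have $k^2\le2a$. By (S1) and (S2),
$$\sum_{s=a}^{t-1}\eta_s\|r_s\|\le\bar\eta_a(k+4\tau_a)\le\frac{17}{128}\le\frac17. \tag{S4}$$

**Claim B.2 (Growth).** For $a\le j\le t$, let $S_j:=W_j+\sum_{s=j}^{t-1}(\delta_s+J_s)$. Then
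$$\max_{j\le s\le t}W_s\le S_j\le\tfrac98(W_j+\Delta).$$

*Proof.* Lemma B.1 i) and $W_s\ge1/(2s)$ give $(W_{s+1}-W_s)_+\le\delta_s+J_s$. This proves the first inequality. Together with $(W_j-W_{j-1})_+\le W_j$, it also gives $\sum_{s=j}^{t-1}(W_s-W_{s-1})_+\le S_j$. Using (S4),
$$\sum_{s=j}^{t-1}J_s\le\frac{S_j}{12}+\frac{S_j}{42}\le\frac{S_j}9 .$$
Hence $S_j\le W_j+\Delta+S_j/9$. ∎

**Claim B.3 (Halving).** Let $a\le j\le j+N\le t$ and $M:=W_j\ge M^\star$. If $W_s>M/2$ for all $j\le s\le j+N$, then $N+1\le295/\sqrt M$.

*Proof.* By Claim B.2, all these energies are at most $S_j\le\frac65M$. We split the rounds $j,\dots,j+N-1$ into three groups, and use $M\le3$ throughout.

**Case 1: free rounds.** For $j\le s<j+N$ we have $W_{s+1}>M/2>1/k^2\ge1/(2a)$. So the second term in Lemma B.1 i) is the maximum. Summing gives
$$\sum_{s\text{ free}}\frac{W_s}{16\tau_s}\le S_j-\frac M2\le\frac7{10}M .$$
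For $s>j$ we have $\tau_s\le4/\sqrt{W_{s-1}}\le6/\sqrt M$, so the summand is at least $M^{3/2}/192$. The number of free rounds is therefore $N_f\le1+135/\sqrt M\le137/\sqrt M$.

**Case 2: loaded rounds with $\tau_s\ge2/\sqrt M$.** Pick $u\in\mathcal C_a$. In all rounds under consideration, $\phi_s(u)\le h_s(u)\le\Delta\le M/32$ and $W_s/4\ge M/8$. By (5), $\pi_s\ge\sigma_s$ and (S3),
$$\tfrac12\|z_{s+1}-u\|^2\le\tfrac12\|z_s-u\|^2-\tfrac3{32}\tau_s\mu_sM+\eta_s\|r_s\| .$$
Summing and using (S4) gives $\frac3{64}M\sum_{s\text{ loaded}}\tau_s\le\frac12+\frac17$. Thus $\sum_{s\text{ loaded}}\tau_s\le14/M$, and this group has at most $7/\sqrt M$ rounds.

**Case 3: loaded rounds with $\tau_s<2/\sqrt M$.** The cap $4/\sqrt{W_s}$ exceeds $3/\sqrt M$ throughout. So the quantity $\min\{\tau_s,3/\sqrt M\}$ rises by $\frac14$ in each round of this group. It does not fall in other loaded rounds, and it falls by at most $\frac14$ in a free round. This group therefore has at most $N_f+12/\sqrt M$ rounds.

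Altogether $N\le293/\sqrt M$, and $1\le2/\sqrt M$. ∎

We now show that $W_j\le M^\star$ for some $j\in\{a,\dots,t-1\}$. Suppose not. Divide these $k$ rounds into stages, starting a new stage whenever the energy is at most half its value at the start of the current one. The starting energies all exceed $M^\star$ and at least halve from one stage to the next. Claim B.3 then gives the contradiction
$$k\le\frac{295}{\sqrt{M^\star}}\sum_{i\ge0}2^{-i/2}<\frac{1100}{\sqrt{M^\star}}\le k .$$

By Claim B.2, both $W_{t-1}$ and $W_t$ are at most $\frac98(M^\star+\Delta)$. Lemma B.1 ii) yields
$$\max\{W_t,h_t(x_t)\}\le\Delta+\tfrac{27}4(M^\star+\Delta)\le(3000/k)^2+224\Delta .$$
This proves the feasibility bound.

### B.3 Cost Regret

**Lemma B.4 (Lag).** For every non-increasing sequence $\gamma_t$ with $\eta_t\le\gamma_t\le\bar\eta_t$,
$$\sum_{t=1}^T\Big(\frac{16}3w_t\lambda_t+8\gamma_t\tau_tw_t\Big)\le371\sum_{t=1}^T\gamma_t+\frac{24}{25}\sum_{t=1}^T\frac{\sigma_t}{\gamma_t}.$$

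*Proof.* Write
$$Z:=\sum_{t\le T}\gamma_t\tau_tw_t,\qquad Q:=\sum_{t<T}(\gamma_t-\gamma_{t+1})(\tau_{t+1}^2-1),\qquad\Sigma:=\sum_{t\le T}\frac{\sigma_t}{\gamma_t}.$$

**Part I) Loaded rounds pay for the inertia.** We claim that
$$\tau_tw_t\le1+3(\tau_t^2-\tau_{t+1}^2)+\tfrac52\tau_t\mathbf 1\{t\text{ loaded}\}. \tag{S5}$$
If $\tau_{t+1}>\tau_t$, the round is loaded, $\tau_tw_t\le\tau_t$, and $\tau_{t+1}^2-\tau_t^2\le\tau_t/2+1/16$. This gives (S5).

If $\tau_{t+1}\le\tau_t$, then $\tau_tw_t\le\tau_t+(\tau_t^2-\tau_{t+1}^2)$, which settles loaded rounds. In a free round, either $\tau_{t+1}\le\tau_t-\frac14$ or $\tau_{t+1}=1$. Both imply $\tau_t-1\le2(\tau_t^2-\tau_{t+1}^2)$, and (S5) follows.

Multiply (S5) by $\gamma_t$ and sum. Since $\tau_1=1$, summation by parts gives $\sum_t\gamma_t(\tau_t^2-\tau_{t+1}^2)\le-Q$. In a loaded round, $\sigma_t\ge\tau_tW_t/8\ge2048\,\tau_t\gamma_t^2$. Therefore
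$$Z+3Q\le\sum_t\gamma_t+\frac5{4096}\Sigma. \tag{S6}$$

**Part II) The lag.** Inequality (5) at $x=y_t$, with $\phi_t(y_t)\le W_t$ and $\pi_t\ge\sigma_t$, gives $\|p_t-y_t\|^2\le d_t^2+6\sigma_t$. Let $\theta_t:=32\gamma_t\tau_t$ and $\xi_t:=(\lambda_t-\theta_t)_+$. We have
$$\lambda_t=\Big(1-\frac1{\tau_t}\Big)\|p_t-y_t\|,\qquad\sqrt{d_t^2+6\sigma_t}\le\max\{d_t,\theta_t\}+\frac{3\sigma_t}{\theta_t}.$$
Hence
$$\tau_t\xi_t\le(\tau_t-1)(d_t-\theta_t)_++\frac{3\sigma_t}{32\gamma_t}. \tag{S7}$$
By (S2), $d_{t+1}\le\lambda_t+4\gamma_tw_t$. Also $\theta_t-\theta_{t+1}\le32\gamma_tw_t+32\tau_{t+1}(\gamma_t-\gamma_{t+1})$. Therefore
$$(d_{t+1}-\theta_{t+1})_+\le\xi_t+36\gamma_tw_t+32\tau_{t+1}(\gamma_t-\gamma_{t+1}).$$
Insert this into (S7) and sum over $t$. We use $\tau_1=1$, $w_t=\tau_t-(\tau_{t+1}-1)$, $0\le\tau_{t+1}-1\le\tau_t$ and $(\tau_{t+1}-1)\tau_{t+1}\le\tau_{t+1}^2-1$ to obtain
$$\sum_tw_t\xi_t\le36Z+32Q+\tfrac3{32}\Sigma .$$
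Since $\lambda_t\le\theta_t+\xi_t$, we get $\sum_tw_t\lambda_t\le68Z+32Q+\frac3{32}\Sigma$.

The left side of the lemma is thus at most $371(Z+3Q)+\Sigma/2$. Now apply (S6) and $\frac12+\frac{371\cdot5}{4096}<\frac{24}{25}$. ∎

We turn to the regret. By convexity and $\nabla f_t(x_t)=r_t+b_{t+1}-b_t$,
$$\begin{aligned}f_t(x_t)-f_t(u_t)\le{}&\nabla f_t(x_t)^\top(x_t-y_{t+1})+r_t^\top(y_{t+1}-p_t)\\&+r_t^\top(p_t-u_t)+(b_{t+1}-b_t)^\top(y_{t+1}-u_t).\end{aligned}$$

The first term is at most $\|p_t-z_t\|\le\eta_t+\|p_t-z_t\|^2/(4\eta_t)$. The second is at most $\|r_t\|\lambda_t$.

For the third, $\phi_t(u_t)=0$, so $u_t$ lies in the set of Step 6. Non-expansiveness of the projection and (5) give
$$r_t^\top(p_t-u_t)\le\frac{\|z_t-u_t\|^2-\|z_{t+1}-u_t\|^2}{2\eta_t}+\frac{\eta_t}2\|r_t\|^2-\frac{\pi_t}{\eta_t}.$$
The first fractions sum to at most $(1/2+P_T)/\eta_T$. This holds because the diameter is $1$, the step sizes are non-increasing, and $\|z_{t+1}-u_{t+1}\|^2-\|z_{t+1}-u_t\|^2\le2\|u_{t+1}-u_t\|$.

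The fourth terms sum to
$$b_{T+1}^\top(y_{T+1}-u_T)-\sum_{t=2}^Tb_t^\top(v_t-u_t+u_{t-1})\le16\sqrt{2T}\,(1+P_T)+4\sum_{t=1}^T\lambda_t ,$$
where we used $\|b_t\|\le16\sqrt{2T}$ and $\|b_t\|\|v_t\|\le4\lambda_t$.

By (S1) and (S2), $\|r_t\|+4\le\frac{16}3w_t$ and $\frac12\|r_t\|^2\le8\tau_tw_t$. We may therefore apply Lemma B.4 with $\gamma_t=\eta_t$. Since $\frac14\|p_t-z_t\|^2+\frac{24}{25}\sigma_t\le\frac{24}{25}\pi_t$, the regret is at most
$$\frac{1/2+P_T}{\eta_T}+16\sqrt{2T}\,(1+P_T)+372\sum_t\eta_t-\frac1{25}\sum_t\frac{\pi_t}{\eta_t}.$$
Finally, $372\sum_t\eta_t\le372\sum_t\bar\eta_t\le3\sqrt{2T}$. This completes the proof of Theorem 2.1. ∎

## C Proofs of Theorem 3.1 and Corollary 3.3

The step sizes (7) are non-increasing and at most $\bar\eta_t$. So Theorem 2.1 applies and gives the feasibility bound.

**Regret.** Let $\Theta_t:=\sum_{s\le t}\pi_s/\eta_s$. Theorem 2.1 with $u_t=u$, together with (7), gives
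$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le83\sqrt{2T}+\frac{\Theta_{T-1}}{50}-\frac{\Theta_T}{25}\le118\sqrt T-\frac{\Theta_T}{50}.$$

**Cumulative violation.** The left side above is at least $-T$, so $\Theta_T/25\le238T$. By (7),
$$1+\Theta_t/25\ge(1+\Theta_{t-1}/25)(1+\pi_t/25).$$
Also $\pi_t\le\frac12$, by (5) at $x=u$. Taking logarithms gives $\Pi:=\sum_{t\le T}\pi_t\le50\log(1+238T)$.

The model $\phi_t$ is $1$-Lipschitz, with $\phi_t(x_t)=h_t(x_t)$ and $\phi_t(p_t)\le F_t$. Using $K_t\le2d_t$, we obtain
$$h_t(x_t)\le F_t+\|p_t-z_t\|+d_t,\qquad W_t\le\frac1{2t}+F_t+\|p_t-z_t\|+3d_t .$$
Together with $F_t\le W_t/4+\pi_t$, these imply
$$h_t(x_t)\le2\big(\pi_t+\|p_t-z_t\|+d_t\big)+1/t .$$
By Cauchy–Schwarz, $\sum_t\|p_t-z_t\|\le\sqrt{2T\Pi}$. Since $d_1=0$ and $d_{t+1}\le\lambda_t+4\bar\eta_tw_t$, Lemma B.4 with $\gamma_t=\bar\eta_t$ gives $\sum_td_t\le371\sum_t\bar\eta_t+\Pi/\bar\eta_T$. Hence $\sum_th_t(x_t)=\mathcal O(\sqrt T\log(2T))$. ∎

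**Proof of Corollary 3.3.** Build $\phi_t$ from the reported constraints. The only property that can fail is (3). It is used only in Lemma B.1 i) and ii), at the points $y_{t+1}$ and $x_{t+1}$.

We verify (3) at these points by induction on $t$. If it holds in all rounds before $t$, Appendix B.2 gives $W_t\le\varepsilon_t$. Every unreported constraint then has $g_{t,i}(x_t)>2\sqrt{W_t}$. It is $1$-Lipschitz, so by Lemma B.1 iii) it is satisfied at $y_{t+1}$ and $x_{t+1}$. Hence (3) holds at both points. ∎

## D Proof of Theorem 4.1

Rescale so that $R=L_{\mathcal F}=B=1$. Then $L_{\mathcal G}=\frac12$ and $\beta_{\mathcal G}=\frac14$. We construct random instances on which each statement holds with probability at least $1/2$. Averaging then yields a fixed instance.

Let $e_0,\dots,e_k$ be a uniformly random orthonormal system, and write $x^{(j)}:=e_j^\top x$. We use one of the two non-decreasing sequences
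$$a_s=\min\Big\{\frac1{40},\ \frac49\sum_{j=t-k}^{s-1}\delta_j\Big\}\qquad\text{or}\qquad a_s=\frac1s\sum_{j=1}^s\frac{\mathbf 1\{j>t-k\}}{40}.$$
Both vanish for $s\le t-k$ and are at most $\frac1{40}$. Our constraints are affine in $a_s$, with a coefficient of absolute value at most $\frac94$. The first sequence therefore respects the budgets, and has $a_t=\min\{\frac1{40},\frac49\Delta_{t,k}\}$. The second gives time-averaged constraints, and has $a_t=k/(40t)$.

### D.1 Drift and Regret

Let $\gamma:=1/(16k^{3/2})$ and define
$$q_1(x):=\frac{x^{(0)}}{\sqrt k}-x^{(1)},\qquad q_j(x):=x^{(j-1)}-x^{(j)}\quad(2\le j\le k),\qquad H(x):=\frac1{40}\sum_{j=1}^k\big(q_j(x)-\gamma\big)_+^2 .$$
We use two instances, each with a single constraint.

- For (drift), take $f_s=0$ and $g_s(x)=-H(x)-a_s\big(\frac12-x^{(0)}\big)_+^2$.
- For (regret), take $g_s=-H$ and $f_s(x)=-x^{(0)}\mathbf 1\{s>t-k\}$.

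Since $\sum_jq_j(x)^2\le4\|x\|^2$, the function $H$ is convex and $\frac15$-smooth, and $\nabla H(0)=0$. Thus $g_s$ is concave and $\frac14$-smooth, with gradient norm at most $\frac15+\frac3{40}\le\frac12$ on $\mathcal B_1$. The feasible sets are nested. They all contain
$$u:=\tfrac12e_0+\frac1{2\sqrt k}\sum_{j=1}^ke_j .$$

If $x^{(0)}\ge\frac14$ and $x^{(k)}\le\gamma$, then $\sum_j(q_j(x)-\gamma)\ge\frac1{4\sqrt k}-2k\gamma=\frac1{8\sqrt k}$. By Cauchy–Schwarz,
$$x^{(0)}\ge\tfrac14\ \text{ and }\ x^{(k)}\le\gamma\quad\Longrightarrow\quad H(x)\ge\frac1{2560k^2}. \tag{S8}$$

**Claim D.1.** In both instances, with probability at least $3/4$, we have $x_s^{(k)}\le\gamma$ for all $s\le t$.

*Proof.* Run the learner with the same random seed in a truncated environment. In round $t-k+j$ this environment keeps only the summands of $H$ with index less than $j$, so it keeps none if $j\le1$. Call the resulting decisions $\tilde x_s$.

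The decision $\tilde x_{t-k+j}$ depends only on the seed and on the vectors $e_i$ with $i\le j-2$. Given these, each remaining $e_i$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. Chebyshev's inequality gives
$$\Pr\big[|\tilde x^{(i)}_{t-k+j}|>\gamma/2\big]\le\frac4{(n-k)\gamma^2}\qquad\text{for }i\ge\max\{j-1,0\}.$$
If $n\ge k+16t(k+1)/\gamma^2$, then with probability at least $3/4$ none of these events occurs up to round $t$. In that case every omitted summand has zero value and gradient at the played point. The true and truncated runs then coincide by induction, and the claim follows. ∎

Consider this event. In the first instance, either $x_t^{(0)}\ge\frac14$ and (S8) applies, or $h_t(x_t)\ge a_t/16$. This proves (drift).

In the second instance, either $x_s^{(0)}\ge\frac14$ in one of the last $k$ rounds and (S8) applies, or each of these rounds adds at least $\frac14$ to the regret against $u$. This proves (regret).

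### D.2 Oracle

Draw $\omega$ uniformly from $[\frac18,\frac14]$, independently of everything else. Take $f_s=0$ and the linear constraints
$$g_{s,1}(x)=a_s\big(x^{(0)}-\tfrac12\big),\qquad g_{s,2}(x)=\tfrac14\big(\omega-x^{(0)}+x^{(1)}\big).$$
The feasible sets are nested and contain $(e_0+e_1)/2$. Put $\zeta:=1/(64k)$, so that the reporting margin is $\zeta/8$.

Let $\tilde x_s$ be the decisions when the second constraint is never reported. They depend only on the seed and $e_0$, and for $s\le t-k$ only on the seed. As in Claim D.1, for $n$ polynomially large, the following holds with probability at least $3/4$:
$$|\tilde x_s^{(1)}|\le\zeta/2\ \text{ for all }s\le t,\qquad|\tilde x_s^{(0)}|\le\zeta/2\ \text{ for all }s\le t-k .$$
Moreover, since $\omega$ is independent of these decisions, with probability at least $1-16k\zeta=3/4$,
$$|\tilde x_s^{(0)}-\omega|>\zeta\ \text{ for all }t-k<s\le t .$$

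Suppose both events occur. Then $g_{s,2}(\tilde x_s)>\zeta/8$ for $s\le t-k$, and $|g_{s,2}(\tilde x_s)|>\zeta/8$ in the last $k$ rounds. The true decisions therefore equal $\tilde x_s$ up to and including the first round in which $g_{s,2}(\tilde x_s)<-\zeta/8$.

**Case 1.** There is such a round $s\le t$. It is among the last $k$ rounds, and its violation exceeds $\zeta/8=1/(512k)$.

**Case 2.** There is none. Then $x_t=\tilde x_t$ and $x_t^{(0)}<\omega+\zeta/2$. The second event forces $x_t^{(0)}<\omega\le\frac14$, so $h_t(x_t)\ge a_t/4$.

In both cases (oracle) follows. ∎
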